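\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Improvement Guarantee for\\ Confounding-Robust Deferral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deferral system divides decisions between a human expert and a learned policy. Gao and Yin bound the regret of such a system by a worst-case self-normalized estimate computed from confounded data. Their proof combines six concentration events and must keep the estimator's denominators away from zero. We give a proof with one concentration event and no analysis of denominators: the self-normalized estimates become parameters of a single function class. This yields their inequality, with a smaller remainder, for every router and simultaneously for all policies. We also show that the same inequality cannot hold simultaneously for all routers, because its router term then lacks a factor of the order of the largest propensity weight. Our argument gives the simultaneous bound with this factor included, so the asymptotic improvement guarantees for the learned system stand.
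\end{abstract}

\section{Introduction}

Decision rules are often learned from records of past human choices. The people who made those choices may have known things that the records omit. A physician, for example, may withhold a drug because a patient looks frail, and leave no note of the reason. Such information biases the evaluation of a new policy. It is also a reason to leave some future decisions with the physician.

\citet{gao} address both issues by learning a policy together with a router that defers some cases to a human. They minimize the largest self-normalized regret estimate allowed by a sensitivity model. Their main result, Theorem~2 of that paper, bounds the true regret by this objective, two Rademacher complexities and a remainder of order $n^{-1/2}$. Its proof splits the error into a human part, an algorithmic part and a normalization part. It then uses McDiarmid's inequality four times and Hoeffding's inequality twice, with union bounds over treatment arms and conditions on the sample size.

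In this paper, we avoid the split. A weighted mean is the number around which the weighted residuals sum to zero. If we make that number a parameter, the whole error becomes a single difference between a population mean and a sample mean. One application of McDiarmid's inequality then suffices.

We make the following contributions. First, we prove the inequality of Gao and Yin with its stated constants, at every sample size, for any given router and all policies at once (Theorem~\ref{thm:main}a). Second, we settle a question of quantifiers. Their statement does not say whether one event must cover all routers, but their proof aims at this and a learned router requires it. Under that reading the stated inequality is \emph{false} (Theorem~\ref{thm:lower}). Third, our short argument proves a corrected version for all routers at once (Theorem~\ref{thm:main}b and Corollary~\ref{cor:split}), whose router coefficient has the best possible order.

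\section{Related Work}

Our argument draws on three lines of work.

\medskip\noindent\textbf{Policy Learning under Confounding.}
The marginal sensitivity model is due to \citet{tan}. \citet{kz18,kz21} introduced the worst-case self-normalized regret and proved improvement guarantees without a router. Their later paper also proves convergence uniformly over the uncertain weights, which is not needed here. \citet{gao} added the router, and theirs is the only earlier proof of the deferral bound that we know. We use none of the results of these papers.

\medskip\noindent\textbf{Self-Normalization.}
The link between self-normalization and control variates is well known \citep{sj}. \citet{joachims} optimize a self-normalized objective by subtracting a constant from the loss, and \citet{jeunen} study its asymptotic equivalence to an additive baseline. \citet{agapiou} use the boundedness of a weighted mean to avoid bounding its denominator. For uniform bounds on self-normalized estimators under interference, see \citet{daltorrione}. Our step is to put one baseline per arm into the index set of the empirical process, where it needs no probability estimate of its own.

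\medskip\noindent\textbf{Rademacher Bounds.}
Symmetrization followed by bounded differences is the standard route to such bounds \citep{bm}. Concentrating a deviation and its empirical penalty together is also an old device \citep{bbl}. The bound for products with an indicator in Corollary~\ref{cor:split} follows \citet{desalvo} and was used for deferral by \citet{mozannar}. For real-valued factors we use the familiar polarization identity.

\section{Confounding-Robust Deferral}

\subsection{Problem Setup}

We observe $n$ independent copies $Z_i$ of $Z=(X,T,Y)$. Here $X$ is a covariate, $T\in\{0,\dots,m-1\}$ is one of $m\ge2$ treatments, and $Y=Y(T)$ is the potential loss under that treatment. The true propensity is $\pi_0(t|x,y)=\Pr(T=t\mid X=x,Y(t)=y)$, and the true weight is $W=1/\pi_0(T|X,Y)$. Given nominal weights $\tilde W_i\ge 1$ and $\Gamma\ge1$, the sensitivity model allows the weight vectors
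\[
\mathcal W_n^\Gamma=\{w:\ 1+\Gamma^{-1}(\tilde W_i-1)\le w_i\le1+\Gamma(\tilde W_i-1)\text{ for all }i\}.
\]
A policy $\pi\in\Pi$ chooses treatment $t$ with probability $\pi(t|x)$. A router $\phi\in\Phi$ defers to the human with probability $\phi(x)$, at cost $C(x)\ge0$. A baseline policy $\pi_c$ is fixed throughout. The hypotheses are those of Gao and Yin.

\begin{assumption}\label{as}
$(W_1,\dots,W_n)\in\mathcal W_n^\Gamma$, $|Y|\le B$, $C(X)\le\bar c$, and $\pi_0(t|x,y)\ge\nu>0$ for all $t,x,y$.
\end{assumption}

Conditioning on $(X,Y(t))$ gives $\E[W\I(T=t)]=1$ and $\Pr(T=t)\ge\nu$. Summing the latter over $t$ gives $2\le m\le1/\nu$.

Write $Pf$ for the mean of $f$ at a fresh draw of $Z$, and $P_nf$ for its sample mean. For a pair $(\pi,\phi)$, set
\[
h=\phi(X)(Y+C(X)),\qquad r=Y\big[(1-\phi(X))\pi(T|X)-\pi_c(T|X)\big].
\]
Then $|h|\le B+\bar c$ and $|r|\le B$. The regret and its worst-case estimate are
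\begin{equation}\label{eq:def}
R(\pi,\phi)=P(h+Wr),\qquad
\hat R_n(\pi,\phi)=P_nh+\max_{w\in\mathcal W_n^\Gamma}\sum_{t=0}^{m-1}\frac{\sum_{i:T_i=t}w_i\,r(Z_i)}{\sum_{i:T_i=t}w_i},
\end{equation}
where an arm with no observations contributes $0$. The learned system is a minimizer of $\hat R_n$.

With independent uniform signs $\sigma_i$, the empirical Rademacher complexity of a class $\F$ is
\[
\Rad(\F)=\E_\sigma\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(Z_i).
\]
As in the proof of Gao and Yin, $\Pi$ is viewed as the class of functions $\pi(T|X)$. We assume that all suprema are measurable. Their inequality is
\begin{equation}\label{eq:gy}
R(\pi,\phi)\le\hat R_n(\pi,\phi)+2(B+\bar c)\Rad(\Phi)+\frac{2B}{\nu}\Rad(\Pi)+\varepsilon_n,
\end{equation}
where
\[
\varepsilon_n=\Big(3B+3\bar c+\frac{5B+1}{\nu^2}\Big)\sqrt{\frac{2\log(8m/\delta)}{n}}.
\]

\subsection{Our Method: Weighted Means as Parameters}

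For $\lambda=(\lambda_0,\dots,\lambda_{m-1})\in[-B,B]^m$, define
\[
f_{\pi,\phi,\lambda}=h+W(r-\lambda_T),
\]
and let $\F$ be the class of all these functions. This class does not depend on the sample. Since $\E[W\I(T=t)]=1$, every $\lambda$ satisfies
\[
Pf_{\pi,\phi,\lambda}=R(\pi,\phi)-\sum_t\lambda_t.
\]

Now let $\hat\lambda_t$ be the $t$-th ratio in \eqref{eq:def}, evaluated at the true weights. It is zero or a weighted mean of values of $r$, so $|\hat\lambda_t|\le B$. The residuals $W_i(r(Z_i)-\hat\lambda_t)$ sum to zero over arm $t$, whether or not that arm is empty. Hence $P_nf_{\pi,\phi,\hat\lambda}=P_nh$. The true weights are feasible in \eqref{eq:def}, so for every pair $(\pi,\phi)$,
\begin{equation}\label{eq:key}
R(\pi,\phi)-\hat R_n(\pi,\phi)\ \le\ R(\pi,\phi)-\sum_t\hat\lambda_t-P_nh
\ =\ (P-P_n)f_{\pi,\phi,\hat\lambda}\ \le\ \sup_{f\in\F}(P-P_n)f.
\end{equation}
It remains to bound one supremum over a bounded class.

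\section{Theoretical Analysis}

\noindent\textbf{Improvement Guarantees.}
The policy acts only on the cases that are not deferred. Accordingly, let
\[
\Pi_\Phi=\{(1-\phi(X))\pi(T|X):\ \pi\in\Pi,\ \phi\in\Phi\}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For each $\phi\in\Phi$, with probability at least $1-\delta$, inequality \eqref{eq:gy} holds for all $\pi\in\Pi$.
\item[(b)] With probability at least $1-\delta$, inequality \eqref{eq:gy} with $\Rad(\Pi_\Phi)$ in place of $\Rad(\Pi)$ holds for all $(\pi,\phi)\in\Pi\times\Phi$.
\end{enumerate}
In both parts, $\varepsilon_n$ may be replaced by the smaller quantity
\[
\varepsilon_n'=\frac{2B}{\nu}\sqrt{\frac mn}+3\Big(B+\bar c+\frac{2B}{\nu}\Big)\sqrt{\frac{2\log(1/\delta)}{n}}.
\]
\end{theorem}

All proofs are in Appendix~\ref{app}. Part (b) can also be expressed through the two classes separately.

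\begin{corollary}\label{cor:split}
On the event of Theorem~\ref{thm:main}(b), for all $(\pi,\phi)$ and all $s\ge1$,
\[
R(\pi,\phi)\le\hat R_n(\pi,\phi)+\Big(2(B+\bar c)+(2s+1)\frac B\nu\Big)\Rad(\Phi)+\Big(2+\frac1s\Big)\frac B\nu\Rad(\Pi)+\varepsilon_n'.
\]
If all routers or all policies are $\{0,1\}$-valued, then both $2s+1$ and $2+1/s$ may be replaced by $2$.
\end{corollary}

Thus, when both complexities are $O(n^{-1/2})$, the regret of the learned system exceeds its objective value by at most $O(\sqrt{\log(m/\delta)/n})$. The implied constant depends on $B$, $\bar c$, $\nu$ and the two classes.

The comparison with the human alone works in the same way. Define $R_H$ and $\hat R_n^H$ by \eqref{eq:def} with $h=(\phi(X)-1)(Y+C(X))$ and $r=Y(1-\phi(X))\pi(T|X)$. We recover Corollary~2.1 of Gao and Yin, for all pairs at once.

\begin{corollary}\label{cor:human}
Under Assumption~\ref{as}, if $\Rad(\Pi)$ and $\Rad(\Phi)$ are $O(n^{-1/2})$, then with probability at least $1-\delta$, all pairs satisfy $R_H(\pi,\phi)\le\hat R_n^H(\pi,\phi)+O(\sqrt{\log(m/\delta)/n})$.
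\end{corollary}

\noindent\textbf{Why a Learned Router Costs More.}
The proof of Gao and Yin removes the factor $1-\phi(X_i)$ by contraction. This is valid for a fixed router, but not inside a supremum over routers. The next result shows that no other argument can give \eqref{eq:gy} in that case.

\begin{theorem}\label{thm:lower}
Fix $B>0$, $\nu\in(0,1/2]$, $\Gamma\ge1$ and $0\le K<B(1/\nu-1)$. There are $\eta>0$ and, for each $n$, an instance of Assumption~\ref{as} with $m=2$, $\bar c=0$, a single policy and finitely many routers, such that with probability tending to one every minimizer of $\hat R_n$ satisfies
\[
R(\pi,\phi)\ge\hat R_n(\pi,\phi)+K\,\Rad(\Phi)+\eta.
\]
\end{theorem}

Take $K=2B$ and $\nu<1/3$. Since $\Rad(\Pi)=0$ and $\varepsilon_n\to0$, inequality \eqref{eq:gy} fails at the learned system with probability tending to one. More generally, the router coefficient must be at least $B(1/\nu-1)$, so the order $B/\nu$ in Corollary~\ref{cor:split} cannot be improved.

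\section{Conclusion and Future Work}

Treating the weighted means as parameters reduces the improvement guarantee to one empirical process. This proves the inequality of Gao and Yin for any given router, and a corrected inequality for a learned router. We have determined the order of the correction but not its best constant. In particular, we do not know whether the coefficients obtained for deterministic rules remain valid when the policy and the router are both randomized.

\appendix
\begin{center}{\Large\textbf{Supplementary Materials}}\end{center}

\section{Proofs}\label{app}

We use three textbook facts, all of which the original proof also uses.
\begin{itemize}
\item \emph{Symmetrization} \citep[Lemma~26.2]{ssbd}. For a bounded class $\F$, $\E\sup_{f\in\F}(P-P_n)f\le2\E\Rad(\F)$.
\item \emph{Contraction} \citep[Lemma~26.9]{ssbd}. If $A\subset\mathbb R^n$ is bounded and each $\psi_i$ is $L$-Lipschitz on an interval containing $\{a_i:a\in A\}$, then $\E_\sigma\sup_{a\in A}\sum_i\sigma_i\psi_i(a_i)\le L\,\E_\sigma\sup_{a\in A}\sum_i\sigma_ia_i$.
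\item \emph{McDiarmid's inequality} \citep{mcd}. If replacing any one $Z_i$ changes $\Psi(Z_1,\dots,Z_n)$ by at most $b$, then $\Psi\le\E\Psi+b\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}
By its definition, $\Rad$ is nonnegative and subadditive over sums of classes. It is unchanged if the class is negated or shifted by a fixed function.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $f\in\F$ satisfies $|f|\le M:=B+\bar c+2B/\nu$. Let
\[
\Psi=\sup_{f\in\F}(P-P_n)f-2\Rad(\F).
\]
Symmetrization gives $\E\Psi\le0$. Replacing one observation changes the supremum and $\Rad(\F)$ by at most $2M/n$ each, so it changes $\Psi$ by at most $6M/n$. By McDiarmid's inequality and \eqref{eq:key}, with probability at least $1-\delta$ all pairs satisfy
\begin{equation}\label{eq:one}
R(\pi,\phi)-\hat R_n(\pi,\phi)\le2\Rad(\F)+3M\sqrt{2\log(1/\delta)/n}.
\end{equation}

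To bound $\Rad(\F)$, write
\[
f_{\pi,\phi,\lambda}=(Y+C)\,\phi+WY\,(1-\phi)\pi-WY\pi_c-W\lambda_T.
\]
By contraction, the first two terms contribute at most $(B+\bar c)\Rad(\Phi)$ and $(B/\nu)\Rad(\Pi_\Phi)$. The third is a fixed function and contributes nothing. If $n_t$ is the number of observations in arm $t$, the fourth contributes
\[
\frac Bn\sum_t\E_\sigma\Big|\sum_{i:T_i=t}\sigma_iW_i\Big|\le\frac{B}{n\nu}\sum_t\sqrt{n_t}\le\frac B\nu\sqrt{\frac mn},
\]
where both steps use Cauchy--Schwarz. Substituting into \eqref{eq:one} proves (b) with remainder $\varepsilon_n'$.

For (a), apply (b) to the router class $\{\phi\}$. Its complexity is $0\le\Rad(\Phi)$. The multipliers $1-\phi(X_i)\in[0,1]$ are now fixed, so contraction gives $\Rad(\Pi_{\{\phi\}})\le\Rad(\Pi)$.

Finally, $2\le m\le1/\nu$ gives $2B\sqrt m/\nu+6B/\nu\le5B/\nu^2$. Since $2\log(8m/\delta)$ exceeds both $1$ and $2\log(1/\delta)$, we have $\varepsilon_n'\le\varepsilon_n$.
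\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
Put $u=1-\phi(X)$ and $v=\pi(T|X)$, both in $[0,1]$. Then
\[
uv=\frac{(v+su)^2}{4s}-\frac{(v-su)^2}{4s}.
\]
The map $x\mapsto x^2/(4s)$ is $\frac{1+s}{2s}$-Lipschitz on $[0,1+s]$ and $\frac12$-Lipschitz on $[-s,1]$. Each of the classes $\{v+su\}$ and $\{v-su\}$ has complexity at most $\Rad(\Pi)+s\Rad(\Phi)$. Contraction therefore gives
\[
\Rad(\Pi_\Phi)\le\Big(1+\frac1{2s}\Big)\big(\Rad(\Pi)+s\Rad(\Phi)\big).
\]
If $u$ or $v$ is $\{0,1\}$-valued, then $uv=\max(u+v-1,0)$, and contraction gives $\Rad(\Pi_\Phi)\le\Rad(\Pi)+\Rad(\Phi)$. Insert these bounds in Theorem~\ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:human}]
The new $h$ and $r$ still satisfy $|h|\le B+\bar c$ and $|r|\le B$, so \eqref{eq:key} and \eqref{eq:one} hold for $R_H$ and $\hat R_n^H$. The class $\F$ is shifted by the fixed function $WY\pi_c-Y-C$, which leaves its complexity unchanged. Hence the bound of Corollary~\ref{cor:split} holds for $R_H$ and $\hat R_n^H$. Take $s=1$.
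\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X$ be uniform on $\{1,\dots,n^3\}$, and let $T$ be an independent Bernoulli$(\nu)$ variable. Set $Y(0)=Y(1)=B$ and $C=0$. The nominal and true weights coincide, so Assumption~\ref{as} holds. Let $\Pi=\{\pi_c\}$, where $\pi_c$ always chooses treatment $1$. Let $\Phi$ consist of the indicators of sets with at most $k=\lceil\nu n+n^{2/3}\rceil$ points. Then $h=B\phi(X)$ and $r=-B\phi(X)\I(T=1)$, so $R(\pi_c,\phi)=0$ for every router.

Consider the event that the $X_i$ are distinct and $1\le n_1\le k$. By a union bound and Chebyshev's inequality, it fails with probability at most $1/(2n)+(1-\nu)^n+n^{-1/3}/4$, which tends to zero. On this event each router is nonzero at no more than $k$ observations, so $\Rad(\Phi)\le k/n$.

On the same event, the indicator of $\{X_i:T_i=1\}$ belongs to $\Phi$. For this router, whatever the weights, the ratio in \eqref{eq:def} is $-B$ in arm $1$ and $0$ in arm $0$. Its objective value is thus $Bn_1/n-B\le Bk/n-B$. Every minimizer of $\hat R_n$ therefore satisfies
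\[
R-\hat R_n-K\Rad(\Phi)\ge B-(B+K)\frac kn .
\]
The right side tends to $B-(B+K)\nu$, which is positive because $K<B(1/\nu-1)$. Take $\eta$ to be half of this limit.
\end{proof}

\end{document}
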